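\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uf}{\underline{f}}
\newcommand{\uF}{\underline{F}}
\allowdisplaybreaks

\begin{document}
\title{Differentially Private Federated Learning at the Local Sensitivity of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentially private training adds noise in proportion to the largest gradient that a record could have. That quantity can far exceed the gradients that the actual records have at the solution. In this paper we develop a federated algorithm for general convex losses whose error is governed by the latter. Suppose that $P$ agents hold $I$ records in total, that the domain has dimension $d$ and diameter $D$, and that the subgradients at the optimum have norm at most an unknown $G_*$. The algorithm keeps the whole transcript of each agent $(\epsilon,\delta)$-private and has excess risk $\widetilde O(G_*D\sqrt{dP}/(\epsilon I))$, apart from the contributions of $\widetilde O(d^{3/2}\sqrt P/\epsilon)$ records. The Lipschitz constant enters only through logarithms, and no smoothness or growth condition is used. Under concentrated privacy, we prove that the rate is optimal up to logarithms and that exceptional records are unavoidable, with a gap of $\sqrt d$ in their number. For linear programs with a positive margin, the method lowers the number of constraints that an efficient private algorithm violates from $\widetilde O(d^2/\epsilon)$ to $\widetilde O(d^{3/2}/\epsilon)$.
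\end{abstract}

\section{Introduction}
In this work we give a federated learning algorithm whose cost of differential privacy (DP) is set by the gradients of the data at the optimum. The question comes from the inexact ADMM of Ryu and Kim \cite{RK22}. Their noise is calibrated to the sensitivity of the given dataset at the current iterate. In their experiments, its scale is proportional to the largest gradient norm among an agent's own records, so it decreases as the model fits the data. They close by asking for less noise at the same level of privacy.

This calibration is attractive, since it needs no clipping threshold and no bound on hypothetical records. However, the usual privacy argument requires the same noise scale on neighboring datasets, and a scale computed from the data can itself reveal a record \cite{NRS07}. The sequel \cite{RK23} uses the worst case over all neighboring pairs instead. We show that accuracy proportional to the local sensitivity can be attained with a privacy guarantee for the entire training process. The price is a set of exceptional records whose size grows only polylogarithmically with the amount of data.

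\textbf{Related Work.}
For $L$-Lipschitz convex losses, the optimal excess empirical risk under $(\epsilon,\delta)$-DP is $\widetilde\Theta(LD\sqrt d/(\epsilon I))$ with a trusted curator \cite{BST14}. It is larger by $\sqrt P$ when the server is not trusted \cite{LR23,GLZW24}. Work on heavy tails replaces $L$ by moments of the Lipschitz constants of individual records \cite{LR23b,ALT24,Lowy26}, which still involve gradients over the whole domain. Asi et al.\ \cite{ACCD22} study interpolation, where all gradients vanish at the optimum. They obtain faster rates under smoothness and growth conditions, and show that interpolation alone does not improve the worst-case excess risk.

Data-dependent accuracy can be obtained from smooth sensitivity \cite{NRS07} or inverse sensitivity \cite{AD20}, neither of which is known to be efficiently computable for general convex losses. Efficient methods exist for particular problems, including the mean \cite{HLY21} and the geometric median \cite{KLTY25}. Our measure of sensitivity is similar to the one that arises from clipping in \cite{HLY21}. Clipping thresholds are learned privately in \cite{ATMR21}, and gradients are clipped to an ellipsoid in \cite{ADFJT21}.

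The case of zero gradients at the optimum contains linear feasibility with private constraints. Kaplan et al.\ \cite{KMMST25} gave an efficient algorithm that violates $\widetilde O(d^5/\epsilon)$ constraints, with polylogarithmic dependence on the margin. Ene et al.\ \cite{ENNV25} reduced this to $\widetilde O(d^2/\epsilon)$, the best efficient bound that we know of. Both assume a trusted curator.

Several of our tools are borrowed. Rescaling the space and measuring progress by a determinant comes from rescaled perceptron methods \cite{DV08,HR17}, which also underlie \cite{KMMST25,ENNV25}, and from the online Newton step \cite{HAK07}. Lipschitz extensions of losses are used for privacy in \cite{BST14,Lowy26}. Our choice of scale follows the idea of Lepski \cite{Lep90}. The new step mixes the gradient of a loss with that of its Lipschitz extension, so that rescaling is compatible with the optimal rate.

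\textbf{Contributions.}
Our results are as follows.
\begin{itemize}
\item A federated algorithm for general convex losses that attains the minimax rate with $L$ replaced by the unknown sensitivity at the optimum, apart from $\widetilde O(d^{3/2}\sqrt P/\epsilon)$ records (Theorem~\ref{thm:main}).
\item Consequences for strongly convex losses and for population risk (Corollaries~\ref{cor:sc} and~\ref{cor:pop}), and an inefficient pure-DP version for a single agent (Corollary~\ref{cor:pure}).
\item An efficient private algorithm for linear and convex feasibility that improves the dimension dependence of \cite{ENNV25} by $\sqrt d$ (Theorem~\ref{thm:lp}).
\item Lower bounds on both the rate and the number of exceptional records, for arbitrary interactive protocols (Theorem~\ref{thm:lower}).
\end{itemize}

\textbf{Organization and Notation.}
Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:alg} gives the algorithm and its analysis, and Section~\ref{sec:lower} gives the lower bounds. We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$, and $\Id$ is the identity matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_Q^2=v^\top Qv$. The letters $c,C,C_0$ denote positive universal constants, and $\widetilde O$ hides logarithmic factors.

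\section{Preliminaries}\label{sec:pre}
\textbf{Distributed ERM.}
The records $i\in[I]$ are divided arbitrarily among $P$ agents. Record $i$ defines a convex loss $f_i:\mathbb R^d\to\mathbb R$. The empirical risk minimization (ERM) problem is
\begin{equation}
\min_{w\in\W}\ F(w):=\sum_{i=1}^I f_i(w),
\end{equation}
where $\W$ is a public compact convex set of diameter at most $D$. We work with the sum, so bounds on the average loss follow on dividing by $I$.

\textbf{Privacy.}
We use zero-concentrated DP. Let $\mathrm D_a$ be the R\'enyi divergence of order $a$.

\begin{definition}\label{def:dp}
A protocol is $\rho$-private if the following holds for every agent and every adversary that controls the server and all other agents. When one record of the agent is replaced, the two laws of the adversary's entire view satisfy $\mathrm D_a\le a\rho$ for all $a>1$.
\end{definition}

\begin{lemma}[\cite{BS16}]\label{lem:bs}
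Adding $N(0,s^2)$ noise to each entry of a query with $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2s^2)$-private. Privacy parameters add under adaptive composition. Replacing $m$ records gives $\mathrm D_a\le am^2\rho$. Finally, $\rho$-privacy implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
\end{lemma}

Thus $1/\sqrt\rho$ can be read as $O(\sqrt{\ln(1/\delta)}/\epsilon)$. We assume $\rho\le1$ throughout.

\textbf{Sensitivity at the Optimum.}
Fix a minimizer $w^*$. There are $g_i^*\in\partial f_i(w^*)$ with $\ip{\sum_i g_i^*}{w-w^*}\ge0$ for all $w\in\W$, and our results hold for any such choice. Define
\begin{equation}\label{eq:gamma}
\Gamma_m:=\max_{|S|\le m}\sum_{i\in S}\|g_i^*\|.
\end{equation}
Then $G_*:=\Gamma_1$ is the local sensitivity of the gradient sum at $w^*$ to the deletion of a record, and $\Gamma_m\le mG_*$. The algorithm knows none of these numbers.

\textbf{Excess Risk by Record.}
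Let
\begin{equation}\label{eq:B}
B_i(w):=f_i(w)-f_i(w^*)-\ip{g_i^*}{w-w^*}\ge0 .
\end{equation}
For $S\subseteq[I]$, define
\begin{equation}\label{eq:ES}
\mathcal E_S(w):=\Big\langle\sum_{i=1}^I g_i^*,\,w-w^*\Big\rangle+\sum_{i\notin S}B_i(w).
\end{equation}
Every term is nonnegative on $\W$, and $\mathcal E_\emptyset(w)=F(w)-F(w^*)$. Hence $\mathcal E_S$ is the excess risk with the terms $B_i$, $i\in S$, left out. No cancellation can be gained from the choice of $S$.

\section{Differentially Private Learning with a Learned Clipping Ellipsoid}\label{sec:alg}
We first describe one run at a public scale $G>0$ and then explain how the scale is chosen.

\textbf{Local Updates.}
Each record supplies a convex, $G$-Lipschitz function $\uf_i$ on $\mathbb R^d$ with $\uf_i\le f_i$ on $\W$. Our main choice is the Lipschitz extension
\begin{equation}\label{eq:ext}
f_i^G(w):=\min_{z\in\W}\ f_i(z)+G\|w-z\|.
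\end{equation}
It is evaluated by solving a local convex subproblem. The server broadcasts a model $w^t$ and an invertible matrix $A_t$. For each of its records, an agent takes $\lambda_i\in\partial\uf_i(w^t)$ and $g_i\in\partial f_i(w^t)$ by a fixed rule and computes
\begin{equation}\label{eq:local}
e_i=g_i-\lambda_i,\qquad c_i=\frac1{\max\{1,\|A_t^{-\top}e_i\|\}},\qquad x_i=c_iA_t^{-\top}e_i .
\end{equation}
So $\lambda_i$ is used in full, and only the remainder $e_i$ is clipped, to the ellipsoid defined by $A_t$.

\textbf{DP via Objective Perturbation.}
Each agent sends the sum of $(\lambda_i/G,\ x_i,\ x_ix_i^\top)$ over its records, with independent $N(0,T\sigma^2/P)$ noise in every entry. Adding the messages gives
\begin{equation}\label{eq:sums}
\tilde\lambda=\sum_i\lambda_i+G\xi_t,\qquad \tilde x=\sum_ix_i+\xi_t',\qquad \tilde M=\sum_ix_ix_i^\top+\Xi_t,
\end{equation}
where all entries of $\xi_t,\xi'_t,\Xi_t$ are independent $N(0,T\sigma^2)$. Given parameters $\alpha>0$ and $\theta\ge1$, put
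\[
\gamma=\frac{\theta}{\alpha T},\qquad R_t=64GD\,e^{\theta^2(t-1)/T},\qquad Q_t=G^2\Id+A_t^\top A_t .
\]
The server solves a perturbed subproblem and updates the ellipsoid:
\begin{subequations}\label{eq:server}
\begin{align}
w^{t+1}&=\argmin_{w\in\W}\ \ip{\tilde\lambda+\tfrac12A_t^\top\tilde x}{w}+\frac1{8\gamma R_t}\|w-w^t\|^2_{Q_t},\label{eq:w}\\
A_{t+1}&=(\Id+\gamma\tilde M)A_t .
\end{align}
\end{subequations}
The matrix $A_{t+1}$ is invertible almost surely.

\begin{algorithm}[!ht]
\caption{One run at scale $G$.}\label{alg:run}
\begin{algorithmic}[1]
\State \textbf{(Server)} Take a public $w^1\in\W$ and set $A_1=G\Id$.
\For{$t\in[T]$}
\State \textbf{(Server)} Broadcast $w^t$ and $A_t$.
\State \textbf{(Agents)} Compute \eqref{eq:local} and send the noisy sums.
\State \textbf{(Server)} Form \eqref{eq:sums} and apply \eqref{eq:server}.
\EndFor
\end{algorithmic}
\end{algorithm}

The factor $\frac12$ in \eqref{eq:w} places the contribution of record $i$ midway between $\lambda_i$ and $\lambda_i+c_ie_i$. Both are subgradients of minorants of $f_i$, so the midpoint satisfies the subgradient inequality with some slack. This slack pays for the growth of $A_t$. Each clipped record in turn increases $|\det A_t|$, which limits how many records can be clipped on average.

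\textbf{Choice of the Scale.}
Let $L$ be any public bound on the subgradients, however crude. For a tolerance $\eta>0$, a failure probability $\beta\in(0,1)$, and a large enough constant $C_0$, set
\begin{equation}\label{eq:par}
\ell=\Big\lceil C_0\ln\frac{2I(1+L/\eta)}{\beta}\Big\rceil,\quad
\alpha=\Big\lceil228\,\ell\sqrt{\frac{(d+\ell^2)P}{\rho}}\Big\rceil,\quad
\sigma^2=\frac{10\ell P}{\rho},\quad T=\Big\lceil\Big(\frac{18I}{\alpha}\Big)^2\Big\rceil .
\end{equation}
We try the scales $\mathcal G=\{IL2^{-j}:j\in[\ell]\}$ and compare models through
\begin{equation}\label{eq:Phi}
\Phi_G(w):=\sum_{i=1}^I\phi_i^G(w),\qquad \phi_i^G(w):=\min\{f_i(w),\,f_i^G(w)+\tau_G\},\qquad \tau_G:=\frac{GD}{3d\ell}.
\end{equation}

\begin{algorithm}[!ht]
\caption{Learning with unknown sensitivity.}\label{alg:full}
\begin{algorithmic}[1]
\State For each $G\in\mathcal G$, run Algorithm~\ref{alg:run} with $\uf_i=f_i^G$, $\theta=1$ and the parameters \eqref{eq:par}.
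\State From each run, draw $\ell$ of $w^1,\dots,w^T$ independently and uniformly. These are the candidates.
\State For each candidate $w$ and $G\in\mathcal G$, each agent sends the sum of $(\phi_i^G(w)-f_i^G(w^1))/(GD)$ over its records, plus $N(0,9\ell^3/\rho)$ noise. The total over agents is the score of $w$ at $G$.
\For{$G\in\mathcal G$ in decreasing order}
\State Discard every candidate whose score at $G$ exceeds the smallest remaining score by more than $713\alpha$.
\EndFor
\State Return any remaining candidate $\hat w$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:full} uses $\ell T+1$ rounds. Here and below, \emph{efficient} means polynomially many real arithmetic operations, solutions of \eqref{eq:w}, and evaluations of values and subgradients of $f_i$ and $\uf_i$.

\subsection{Privacy Analysis}
\begin{theorem}\label{thm:priv}
For all convex losses, Algorithm~\ref{alg:run} is $(5P/\sigma^2)$-private and Algorithm~\ref{alg:full} is $\rho$-private.
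\end{theorem}
\begin{proof}
Whatever the server broadcasts, $\|\lambda_i/G\|\le1$ and $\|x_i\|\le1$. Replacing a record therefore changes an agent's sum by a vector of squared norm at most $4+4+2=10$. By Lemma~\ref{lem:bs}, each round costs $5P/(T\sigma^2)$, which proves the first claim. The $\ell$ runs of Algorithm~\ref{alg:full} thus cost $\rho/2$. Agents answer only for candidates in $\W$, so each summand of a score lies in $[-1,2]$. Each of the $\ell^3$ scores then costs $\rho/(2\ell^3)$.
\end{proof}

\subsection{Convergence Analysis}
\begin{assumption}\label{as:L}
For every $i$, the largest norm $L_i$ of a subgradient of $f_i$ at a point of $\W$ is at most $L$.
\end{assumption}
Privacy does not depend on this assumption, and $L$ affects the accuracy only through logarithms.

We begin with one run. Write $\uF=\sum_i\uf_i$. Let $n_t$ be the number of records with $c_i<1$ in round $t$. For a reference point $u\in\W$ and the coefficients $c_i$ of round $t$, let
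\begin{equation}\label{eq:V}
V_t:=\uF(w^t)-F(u)+\frac14\sum_ic_i\big(f_i(w^t)-\uf_i(w^t)\big).
\end{equation}

\begin{proposition}\label{prop:run}
Let Assumption~\ref{as:L} hold. Let $\theta\ge1$, $\alpha\ge72\sigma\sqrt{d\ell}$, $T\ge\max\{\theta^2,(18I/\alpha)^2\}$ and $\ell\ge\ln(6T)$. Suppose that $\uF\ge F(u)-\alpha GD/\theta$ on $\W$. Then, with probability at least $1-6Te^{-\ell}$, Algorithm~\ref{alg:run} satisfies
\begin{subequations}
\begin{align}
\frac1T\sum_{t=1}^T\Big(V_t+\frac{\alpha GD}{\theta}\Big)&\le16\,\theta e^{\theta^2}\alpha GD,\label{eq:regret}\\
\frac1T\sum_{t=1}^Tn_t&\le\frac{\alpha d}{\theta}\Big(\theta^2+\ell+\ln\big(1+\tfrac LG\big)\Big).\label{eq:count}
\end{align}
\end{subequations}
\end{proposition}
\begin{proof}See Appendix~\ref{app:run}.\end{proof}

The next result shows that the output of Algorithm~\ref{alg:full} is good at all sufficiently large scales at once.

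\begin{proposition}\label{prop:sel}
Let Assumption~\ref{as:L} hold. Fix any $u\in\W$ and $g_i^*\in\partial f_i(u)$, and define $\Gamma_\alpha$ and $B_i$ by \eqref{eq:gamma} and \eqref{eq:B} with $u$ in place of $w^*$. Let $\omega=\max_{w\in\W}\ip{\sum_ig_i^*}{u-w}/D$. With probability at least $1-\beta$, every $G\in\mathcal G$ with $\alpha G\ge2(\Gamma_\alpha+\omega)$ satisfies
\begin{subequations}
\begin{align}
\Phi_G(\hat w)-F(u)&\le C\alpha GD,\label{eq:sel1}\\
\Big\langle\sum_ig_i^*,\,\hat w-u\Big\rangle+\sum_i\min\{B_i(\hat w),\tau_G\}&\le C\alpha GD.\label{eq:sel2}
\end{align}
\end{subequations}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sel}.\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:L} hold. With probability at least $1-\beta$, the output of Algorithm~\ref{alg:full} has both of the following properties.
\begin{enumerate}
\item[(a)] There is a set $S$ of at most $k:=C\alpha d\ell=\widetilde O(d^{3/2}\sqrt{P/\rho})$ records such that
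\[
\mathcal E_S(\hat w)\le CD(\Gamma_\alpha+\eta)\le\widetilde O\big(G_*D\sqrt{dP/\rho}\big)+CD\eta .
\]
\item[(b)] $F(\hat w)-F(w^*)\le CD(\overline\Gamma_\alpha+\eta)$, where $\overline\Gamma_\alpha=\max_{|S|\le\alpha}\sum_{i\in S}L_i$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Part (a) is the main result. In least squares with features of norm at most one, for example, $G_*$ is at most the largest residual at the optimum, whereas $L$ can be of order $D$. Part (b) shows that the same output also attains the classical minimax rate, up to logarithms, with no exceptions.

Under a growth condition, the diameter drops out of the leading term.

\begin{corollary}[Strongly convex losses]\label{cor:sc}
Let Assumption~\ref{as:L} hold, and compute $\alpha$ and $k$ for the budget $\rho/\ell$. Suppose that $\mathcal E_S(w)\ge\frac\mu2\|w-w^*\|^2$ for all $w\in\W$ and $|S|\le k$. Then an efficient $\rho$-private protocol that does not know $\mu$ achieves
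\[
\|\hat w-w^*\|\le C(\Gamma_\alpha+\eta)/\mu+2^{1-\ell}D
\]
with probability at least $1-\ell\beta$.
\end{corollary}
The hypothesis holds with $\mu=I\mu_0/2$ if each $f_i$ is $\mu_0$-strongly convex and $I\ge2k$.

\begin{corollary}[Population risk]\label{cor:pop}
Let the $f_i$ be independent and satisfy Assumption~\ref{as:L} almost surely, and let $\alpha\le I$. Let $f$ be a fresh loss drawn from the average of their distributions, and let $u$ minimize $\E f$ over $\W$. Suppose that $f$ is almost surely differentiable at $u$. Put $G_q=(\E\|\nabla f(u)\|^q)^{1/q}$ and $B(w)=f(w)-f(u)-\ip{\nabla f(u)}{w-u}$, and fix $q\ge2$. With probability at least $0.9-2\beta$, there is a set $\mathcal S$ of losses with $\mathbb P_f(\mathcal S)\le Ck/I$ such that
\[
\E_f\big[f(\hat w)-f(u)-B(\hat w)\mathbf 1_{\mathcal S}\big]\le CD\Big(\frac{G_2}{\sqrt I}+G_q\Big(\frac\alpha I\Big)^{1-1/q}+\frac\eta I\Big).
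\]
\end{corollary}
For $P=1$ the right side has the form of the heavy-tailed rate in \cite{LR23b,ALT24}. Those results have no exceptional set but use moments of the Lipschitz constants. Here the moments are taken at a single point, and $q$ and $G_q$ need not be known.

\begin{corollary}[Pure DP]\label{cor:pure}
Let $P=1$ and $\epsilon\le1$. There is an $(\epsilon,0)$-DP algorithm, not necessarily efficient, that satisfies Theorem~\ref{thm:main} with $\alpha=\lceil C(d+\ell)\ell^2/\epsilon\rceil$ and $k=C\alpha$.
\end{corollary}
The three corollaries are proved in Appendix~\ref{app:main}.

For feasibility problems no scale has to be chosen, and a larger $\theta$ improves the dependence on the precision.

\begin{theorem}[Convex feasibility]\label{thm:lp}
Let record $i$ be a constraint $h_i(w)\le0$, where $h_i$ is convex and $1$-Lipschitz on $\mathbb R^d$. Given $r>0$ and $\beta\in(0,1)$, put
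\[
\ell=\big\lceil C_0\ln\big(2I\ln(e+D/r)/\beta\big)\big\rceil,\qquad \Lambda=\ell+\ln(1+D/r).
\]
There is an efficient $\rho$-private protocol with the following property. If some $u\in\W$ has $h_i(u)\le-r$ for all $i$, then with probability at least $1-\beta$ the output violates at most
\[
C\,d^{3/2}\sqrt{P\ell\Lambda/\rho}
\]
constraints.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lp}.\end{proof}

Consider a homogeneous linear program with unit rows $a_i$ and margin $r_0$. Take the unit ball for $\W$, $h_i(w)=r_0/2-\ip{a_i}{w}$ and $r=r_0/2$. For $P=1$ we obtain about $d^{3/2}\sqrt{\ln(1/r_0)}/\epsilon$ violations, against $d^2\sqrt{\ln(1/r_0)}/\epsilon$ in \cite{ENNV25}. Both expressions omit other logarithmic factors, and ours include $\ln I$.

\section{Lower Bounds}\label{sec:lower}
In this section the protocol may use any finite number of rounds and unlimited computation.

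\begin{theorem}\label{thm:lower}
Consider a $\rho$-private protocol in which each agent has $n$ records and the server outputs $\hat w\in\W$.
\begin{enumerate}
\item[(a)] Let $d\ge5600$, $n\ge\sqrt{d/\rho}$ and $G>0$, and let $\W$ be the unit ball. There is a dataset of linear losses with $G_*\le G$ on which
\[
\E[F(\hat w)-F(w^*)]\ge c\,G\sqrt{dP/\rho}.
\]
\item[(b)] Let $K\ge700$, $n\ge d\sqrt{K/\rho}$ and $\W=[0,1]^d$. There is a dataset of convex $L$-Lipschitz losses with $G_*=0$ on which
\[
\E\,\big|\{i:B_i(\hat w)\ge Le^{-K}/4\}\big|\ge c\,d\sqrt{PK/\rho}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Part (a) is a version, for Definition~\ref{def:dp}, of the lower bound in \cite{LR23}. Linear losses have $B_i=0$, so it applies to $\mathcal E_S$ for every $S$. The rate in Theorem~\ref{thm:main}(a) is therefore optimal up to logarithms, however many exceptions are allowed.

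Part (b) shows that a guarantee with only logarithmic dependence on $L$ must allow $\Omega(d\sqrt{P/\rho})$ exceptions. Our count is thus optimal in $P$ and $\rho$ up to logarithms, and it is within $\widetilde O(\sqrt d)$ of optimal overall.

\section{Conclusion}
We showed that the cost of privacy in convex federated learning can be tied to the local sensitivity at the optimum, at the optimal rate and without knowledge of that sensitivity. The algorithm learns a clipping ellipsoid for the part of each gradient that a Lipschitz extension does not capture.

Two questions remain open. We do not know whether $d^{3/2}$ exceptions are necessary for efficient or for federated protocols. We also have no efficient federated version under pure DP. The results are theoretical: the constants are not optimized, and each message contains a $d\times d$ matrix.

\appendices
\section{Proof of Proposition~\ref{prop:run}}\label{app:run}
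\subsection{Preliminaries}
Divide the model by $D$, the losses by $GD$, and $A_t$ by $G$. We may then assume $G=D=1$, with $L$ standing for $L/G$. Put
\[
s=\sigma\sqrt T,\qquad b=\frac{\alpha\sqrt T}{18},\qquad \kappa=\frac{\theta^2}T,\qquad \nu=(\gamma b)^2=\frac{\kappa}{324}.
\]
The hypotheses give
\begin{equation}\label{eq:sizes}
I\le b,\qquad 4s\sqrt{d\ell}\le b,\qquad \sqrt\nu\le\tfrac1{18},\qquad V_t\ge-\alpha/\theta .
\end{equation}
In round $t$, write $v=w^t-u$, $y=A_tv$ and $M=\sum_ix_ix_i^\top$. Our potential is
\[
X_t:=\frac{\|v\|_{Q_t}^2}{R_t^2}=\frac{\|v\|^2+\|y\|^2}{R_t^2}.
\]
Note that $X_1\le\frac12$. Define
\[
\zeta_t:=\mathbf 1\{X_t\le1\}\Big(-\frac{8\gamma}{R_t}\ip{\xi_t}{v}-\frac{4\gamma}{R_t}\ip{\xi_t'}{y}+\frac{2\gamma}{R_t^2}\,y^\top\Xi_ty\Big).
\]

\subsection{Bounds on the noise}
We claim that the following hold together with probability at least $1-6Te^{-\ell}$:
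\begin{subequations}\label{eq:event}
\begin{align}
&\|\xi_t\|,\ \|\xi_t'\|,\ \|\Xi_t\|\le b &&\text{for all }t,\label{eq:e1}\\
&\textstyle\sum_{t\in J}\zeta_t\le\frac18+17\nu|J| &&\text{for all intervals }J\subseteq[T],\label{eq:e2}\\
&\textstyle\sum_{t}\tr\Xi_t\ge-b\sqrt T,\label{eq:e3}\\
&\|A_{T+1}\|_F^2\le d\,e^{2\ell+\nu T}(1+L)^2.\label{eq:e4}
\end{align}
\end{subequations}

By Gaussian concentration, each norm in \eqref{eq:e1} exceeds $s(2\sqrt d+\sqrt{2\ell})\le b$ with probability at most $e^{-\ell}$.

Given the past, $\zeta_t$ is centered Gaussian with variance at most $68\gamma^2s^2\le17\nu/(4\ell)$. Fix the left endpoint of $J$. Then $\exp(8\ell\sum_{t\in J}(\zeta_t-17\nu))$ is a supermartingale in the right endpoint, so it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. A union bound over left endpoints gives \eqref{eq:e2}.

The sum in \eqref{eq:e3} is $N(0,s^2dT)$, so that bound fails with probability at most $e^{-\ell}$.

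Finally, $\gamma\|M\|\le\gamma I\le1$ and $\|A_t^\top x_i\|\le\|e_i\|\le1+L$. Writing $\E_t$ for expectation given the past,
\begin{align*}
\E_t\|A_{t+1}\|_F^2&=\|(\Id+\gamma M)A_t\|_F^2+\gamma^2s^2d\,\|A_t\|_F^2\\
&\le(1+\nu)\|A_t\|_F^2+3\gamma\sum_i\|A_t^\top x_i\|^2\le(1+\nu)\|A_t\|_F^2+3(1+L)^2 .
\end{align*}
Hence $\E\|A_{T+1}\|_F^2\le4Td\,e^{\nu T}(1+L)^2$. Since $4T\le e^\ell$, Markov's inequality shows that \eqref{eq:e4} fails with probability at most $e^{-\ell}$. The total failure probability is at most $(4T+2)e^{-\ell}$. We assume \eqref{eq:event} from now on.

\subsection{Inequality for a fixed record}
Fix $i$ and $t$, and put
\[
a=\ip{\lambda_i}{v}-\uf_i(w^t)+f_i(u),\qquad \Delta=f_i(w^t)-\uf_i(w^t)\ge0 .
\]
Convexity of $\uf_i$ and $\uf_i(u)\le f_i(u)$ give $a\ge0$. Convexity of $f_i$ gives $a+\ip{e_i}{v}\ge\Delta$. Therefore $a':=a+c_i\ip{e_i}{v}\ge c_i\Delta\ge0$. Also $a'-a=\ip{x_i}{y}$. Since $a$ and $a'$ are nonnegative,
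\[
\frac{a+a'}2\ge\frac{a'}4+\frac{|a'-a|}4\ge\frac{c_i\Delta}4+\frac{|\ip{x_i}{y}|}4 .
\]
Let $z=\sum_i(\lambda_i+\frac12A_t^\top x_i)$. Summing over $i$ gives
\begin{equation}\label{eq:slack}
\ip{z}{v}\ge V_t+\frac14\sum_i|\ip{x_i}{y}| .
\end{equation}

\subsection{Inequality for a fixed iteration}
Suppose that $X_t\le1$. Write $R=R_t$, $\tilde z=\tilde\lambda+\frac12A_t^\top\tilde x$, $v'=w^{t+1}-u$ and $y'=A_tv'$. The matrix $[\Id\ \ A_t^\top]^\top Q_t^{-1}[\Id\ \ A_t^\top]$ is an orthogonal projection. With \eqref{eq:sizes} and \eqref{eq:e1}, this gives
\[
\|\tilde z\|_{Q_t^{-1}}^2\le\|\tilde\lambda\|^2+\tfrac14\|\tilde x\|^2\le9b^2,\qquad\text{and also}\qquad\|\tilde M\|\le2b .
\]
The point $w^{t+1}$ is the $Q_t$-projection of $w^t-4\gamma RQ_t^{-1}\tilde z$ onto $\W$. Hence
\[
\|v'\|_{Q_t}^2\le\|v\|_{Q_t}^2-8\gamma R\ip{\tilde z}{v}+144\nu R^2,\qquad \|y'-y\|\le\|v'-v\|_{Q_t}\le12\sqrt\nu R .
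\]
In particular $\|y\|\le R$ and $\|y'\|\le2R$. The change of metric contributes
\begin{align*}
\|v'\|_{Q_{t+1}}^2-\|v'\|_{Q_t}^2&=2\gamma\,y'^\top\tilde My'+\gamma^2\|\tilde My'\|^2\\
&\le2\gamma\,y^\top\tilde My+2\gamma\|\tilde M\|(\|y\|+\|y'\|)\|y'-y\|+16\nu R^2\\
&\le2\gamma\,y^\top\tilde My+160\nu R^2 .
\end{align*}
Since $|\ip{x_i}{y}|\le R$, we have $y^\top My\le R\sum_i|\ip{x_i}{y}|$. So \eqref{eq:slack} gives
\[
-8\gamma R\ip{z}{v}+2\gamma\,y^\top My\le-8\gamma RV_t .
\]
The terms that are linear in the noise add up to $R^2\zeta_t$. Divide by $R^2$ and use $R_{t+1}^2\ge(1+2\kappa)R^2$. We obtain
\begin{equation}\label{eq:step}
X_{t+1}\le X_t-2\kappa X_{t+1}-\frac{8\gamma V_t}{R_t}+\zeta_t+304\nu\qquad\text{whenever }X_t\le1 .
\end{equation}

\subsection{Summing over iterations}
Because $R_t\ge64$ and $\gamma T=\theta/\alpha$,
\begin{equation}\label{eq:bias}
\sum_{t=1}^T\frac{8\gamma}{R_t}\cdot\frac\alpha\theta\le\frac18 .
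\end{equation}
We claim that $X_t\le1$ for all $t$. Otherwise let $t_2+1$ be the first index with $X_{t_2+1}>1$, and let $t_1\le t_2$ be the last earlier index with $X_{t_1}\le\frac12$. For $t\in J=[t_1,t_2]$ we have $X_t\le1$ and $X_{t+1}>\frac12$. Summing \eqref{eq:step} over $J$ and using \eqref{eq:sizes}, \eqref{eq:e2} and \eqref{eq:bias} gives
\[
X_{t_2+1}\le\tfrac12+\tfrac18+\tfrac18+(321\nu-\kappa)|J|<1,
\]
a contradiction.

We can now sum \eqref{eq:step} over $[T]$. Adding \eqref{eq:bias} gives
\[
\sum_{t=1}^T\frac{8\gamma}{R_t}\Big(V_t+\frac\alpha\theta\Big)\le\frac34+321\nu T\le2\theta^2 .
\]
Every summand is nonnegative and $R_t\le64e^{\theta^2}$. This proves \eqref{eq:regret}.

\subsection{Counting clipped records}
If $\|H\|\le\frac12$, the power series of the logarithm gives $\ln|\det(\Id+H)|\ge\tr H-d\|H\|^2$. Apply this to $H=\gamma\tilde M$. A clipped record has $\|x_i\|=1$, so $\tr M\ge n_t$. With \eqref{eq:e3},
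\[
\ln|\det A_{T+1}|\ge\gamma\sum_tn_t-\frac\theta{18}-4d\nu T .
\]
By the arithmetic--geometric mean inequality and \eqref{eq:e4},
\[
\ln|\det A_{T+1}|\le\frac d2\ln\frac{\|A_{T+1}\|_F^2}d\le d\Big(\ell+\frac{\nu T}2+\ln(1+L)\Big).
\]
Since $\nu T=\theta^2/324$, we get $\gamma\sum_tn_t\le d(\theta^2+\ell+\ln(1+L))$. Dividing by $\gamma T=\theta/\alpha$ proves \eqref{eq:count}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sel}}\label{app:sel}
Let $G_0$ be the smallest element of $\mathcal G$ with $\alpha G_0\ge2(\Gamma_\alpha+\omega)$. If there is none, there is nothing to prove.

\subsection{Lower bound on $\Phi_G$}
Let $G\ge G_0/2$, not necessarily in $\mathcal G$. Since $\alpha G\ge\Gamma_\alpha$, fewer than $\alpha$ records have $\|g_i^*\|>G$. So the numbers $b_i=D(\|g_i^*\|-G)_+$ sum to at most $D\Gamma_\alpha$. Bounding $f_i(z)$ in \eqref{eq:ext} below by its tangent at $u$ gives, for $w\in\W$,
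\[
f_i^G(w)\ge f_i(u)+\ip{g_i^*}{w-u}-b_i .
\]
By \eqref{eq:Phi}, it follows that
\begin{align}
\Phi_G(w)&\ge\sum_if_i^G(w)\ge F(u)-D(\Gamma_\alpha+\omega)\ge F(u)-\alpha G_0D,\label{eq:low1}\\
\Phi_G(w)&\ge F(u)+\Big\langle\sum_ig_i^*,\,w-u\Big\rangle+\sum_i\min\{B_i(w),\tau_G\}-D\Gamma_\alpha .\label{eq:low2}
\end{align}
By \eqref{eq:low2}, it suffices to prove \eqref{eq:sel1}.

\subsection{A good candidate}\label{app:cand}
By \eqref{eq:par} and \eqref{eq:low1}, Proposition~\ref{prop:run} applies to the run at scale $G_0$. In that run put $Y_t=\Phi_{G_0}(w^t)-F(u)+\alpha G_0D\ge0$. The difference $\phi_i^{G_0}(w^t)-f_i^{G_0}(w^t)$ is at most $\tau_{G_0}$ if $c_i<1$, and at most $c_i(f_i(w^t)-f_i^{G_0}(w^t))$ otherwise. Using \eqref{eq:low1} again,
\[
Y_t\le4(V_t+\alpha G_0D)+\tau_{G_0}n_t .
\]
Since $L/G_0\le2^\ell$, the right side of \eqref{eq:count} is at most $3\alpha d\ell$. So the average of $Y_t$ is at most $(64e+1)\alpha G_0D\le177\alpha G_0D$, and at least half of the iterates have $Y_t\le354\alpha G_0D$. Except with probability $6Te^{-\ell}+2^{-\ell}$, some candidate $w^\circ$ therefore satisfies
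\begin{equation}\label{eq:cand}
\Phi_{G_0}(w^\circ)\le F(u)+354\alpha G_0D .
\end{equation}

\subsection{Elimination}
For fixed $w$, each $\phi_i^G(w)$ is a minimum of affine functions of $G$. Hence $\Phi_G(w)$ is concave in $G$. For $G\ge G_0$, \eqref{eq:low1} and \eqref{eq:cand} give
\begin{equation}\label{eq:conc}
\Phi_G(w^\circ)\le\Phi_{G_0}(w^\circ)+\frac{G-G_0}{G_0/2}\big(\Phi_{G_0}(w^\circ)-\Phi_{G_0/2}(w^\circ)\big)\le F(u)+710\alpha GD .
\end{equation}
The score of $w$ at $G$ equals $\Phi_G(w)/(GD)$, plus a term independent of $w$, plus $N(0,9P\ell^3/\rho)$ noise. Since $\alpha\ge228\ell^2\sqrt{P/\rho}$, all these noises have magnitude at most $\alpha$, except with probability $2\ell^3e^{-2\ell}$.

On this event, \eqref{eq:low1} and \eqref{eq:conc} show that at each $G\ge G_0$ the score of $w^\circ$ exceeds no other score by more than $713\alpha$. So $w^\circ$ survives all these levels. The output also survives them, and therefore
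\[
\Phi_G(\hat w)\le\Phi_G(w^\circ)+715\alpha GD\le F(u)+1425\alpha GD .
\]
Since $T\le I^2$, the failure probabilities sum to at most $\beta$ when $C_0$ is large enough. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}
\subsection{Theorem~\ref{thm:main}}
If $\alpha>I$, both parts hold for every point of $\W$, with $S=[I]$. So let $\alpha\le I$. For a number $\Gamma\le20IL$, let $G(\Gamma)$ be the smallest $G\in\mathcal G$ with $\alpha G\ge2\Gamma$. It exists because $\alpha\ge228$, and
\begin{equation}\label{eq:grid}
\alpha G(\Gamma)\le4\Gamma+I^2L2^{-\ell}\le4\Gamma+\eta .
\end{equation}
Apply Proposition~\ref{prop:sel} with $u=w^*$, for which $\omega=0$.

For (a), take $G=G(\Gamma_\alpha)$ and $S=\{i:B_i(\hat w)>\tau_G\}$. Then \eqref{eq:sel2} reads
\[
\mathcal E_S(\hat w)+|S|\tau_G\le C\alpha GD .
\]
Both terms on the left are nonnegative, so this bounds $\mathcal E_S(\hat w)$ and $|S|$ as claimed.

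For (b), take $G=G(\overline\Gamma_\alpha)$, which is allowed since $\overline\Gamma_\alpha\ge\Gamma_\alpha$. On $\W$ we have $f_i-f_i^G\le D(L_i-G)_+$, and fewer than $\alpha$ records have $L_i>G$. Thus $F(\hat w)\le\Phi_G(\hat w)+D\overline\Gamma_\alpha$. Now use \eqref{eq:sel1} and \eqref{eq:grid}. \hfill$\square$

\subsection{Corollary~\ref{cor:sc}}
Let $\W_1=\W$ and $D_j=2^{1-j}D$. For $j\in[\ell]$, run Algorithm~\ref{alg:full} on $\W_j$ with diameter bound $D_j$ and budget $\rho/\ell$, obtaining $\hat w_j$. Set $\W_{j+1}=\{w\in\W_j:\|w-\hat w_j\|\le D_j/4\}$. Return $\hat w_\ell$. Privacy follows by composition.

If $w^*\in\W_j$, Theorem~\ref{thm:main}(a) gives $\|\hat w_j-w^*\|^2\le2CD_j(\Gamma_\alpha+\eta)/\mu$ with probability at least $1-\beta$. This implies $w^*\in\W_{j+1}$ as long as $D_j\ge32C(\Gamma_\alpha+\eta)/\mu$. Let $j$ be the first index at which the last inequality fails, or $j=\ell$ if there is none. The sets are nested, so $\hat w_\ell$ and $w^*$ both lie in $\W_j$. Their distance is at most $D_j$. \hfill$\square$

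\subsection{Corollary~\ref{cor:pop}}
Let $g_i^*=\nabla f_i(u)$, $\bar g=\sum_i\E g_i^*$ and $Z=\|\sum_ig_i^*-\bar g\|$. Optimality of $u$ gives $\ip{\bar g}{w-u}\ge0$ on $\W$, so $\omega\le Z$. Independence gives $\E Z\le\sqrt IG_2$, and H\"older's inequality gives $\E\Gamma_\alpha\le\alpha^{1-1/q}I^{1/q}G_q$. With probability at least $0.9$,
\[
\Gamma_\alpha+Z\le\Gamma:=10\big(\sqrt IG_2+\alpha^{1-1/q}I^{1/q}G_q\big)\le20IL .
\]
The scale $G=G(\Gamma)$ is deterministic. By \eqref{eq:sel2} and $Z\le\alpha G$, except with a further probability $\beta$,
\begin{equation}\label{eq:emp}
\ip{\bar g}{\hat w-u}+\sum_i\min\{B_i(\hat w),\tau_G\}\le C\alpha GD .
\end{equation}

For independent $Y_i\in[0,\tau]$, we have $\E e^{-Y_i/\tau}\le e^{-\E Y_i/(2\tau)}$. Hence $\sum_iY_i\ge\frac12\sum_i\E Y_i-\tau x$ with probability at least $1-e^{-x}$. Apply this to $Y_i=\min\{B_i(w),\tau_G\}$ with $x=Cd\ell$, for all $w$ in a $2^{-\ell}D$-net of $\W$ of size at most $(3\cdot2^\ell)^d$. Each $B_i$ is $2L$-Lipschitz on $\W$ and $IL2^{-\ell}\le G$. So, with probability at least $1-\beta$,
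\[
I\,\E_f\min\{B(w),\tau_G\}\le2\sum_i\min\{B_i(w),\tau_G\}+CGD\qquad\text{for all }w\in\W .
\]
Combine this with \eqref{eq:emp} and \eqref{eq:grid}, and take $\mathcal S=\{f:B(\hat w)>\tau_G\}$. \hfill$\square$

\subsection{Corollary~\ref{cor:pure}}
Redefine $\tau_G=GD$. The noiseless scores still have sensitivity $3$. Recall that the $\epsilon'$-DP exponential mechanism \cite{MT07} on $N$ points returns a score within $6(\ln N+\ell)/\epsilon'$ of the minimum, with probability at least $1-e^{-\ell}$.

For each $G\in\mathcal G$, draw one candidate from the net above by this mechanism, with $\epsilon'=\epsilon/(2\ell)$. Release the $\ell^2$ scores with Laplace noise of scale $6\ell^2/\epsilon$, and eliminate as in Algorithm~\ref{alg:full}. This is $(\epsilon,0)$-DP by composition.

The net point nearest $w^*$ has $\Phi_G\le F\le F(w^*)+GD$. Since $\alpha\ge C(d+\ell)\ell^2/\epsilon$, with probability at least $1-\beta$ the bound \eqref{eq:cand} holds for $u=w^*$ and all Laplace noises have magnitude at most $\alpha$. These two facts replace Appendix~\ref{app:cand} and the Gaussian tail bound. The rest of the proof of Theorem~\ref{thm:main} is unchanged and now gives $|S|\le C\alpha$. \hfill$\square$

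\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}
Run Algorithm~\ref{alg:run} on $f_i=e^{2\Lambda}(h_i+r)_+$ with $\uf_i=0$ and
\[
G=1,\quad L=e^{2\Lambda},\quad \theta=\sqrt\Lambda,\quad \sigma^2=\frac{10P}\rho,\quad \alpha=72\sigma\sqrt{d\ell},\quad T=\Big\lceil\Big(\frac{18I}\alpha\Big)^2+\Lambda\Big\rceil .
\]
Draw $\ell$ iterates independently and uniformly. For each, every agent reports its number of violated constraints plus $N(0,\ell/\rho)$ noise. Return the iterate with the smallest total. The run and the reports each cost $\rho/2$.

Since $F(u)=0=\uF$, Proposition~\ref{prop:run} applies. A violated constraint with $c_i=1$ contributes at least $e^{2\Lambda}r/4$ to $V_t$. Using $e^\Lambda\ge D/r$, the number of violations, averaged over $t$, is at most
\[
\frac1T\sum_t\Big(n_t+\frac{4V_t}{e^{2\Lambda}r}\Big)\le5\alpha d\theta+64\alpha\theta\le69\alpha d\theta .
\]
So at least half of the iterates violate at most $138\alpha d\theta$ constraints, and one of them is drawn except with probability $2^{-\ell}$. All reported totals have error at most $2\ell\sqrt{P/\rho}\le\alpha\theta$, except with probability $2\ell e^{-2\ell}$. The output then violates at most $140\alpha d\theta$ constraints, which is the stated bound. Since $T\le I^2+\Lambda+1$, the failure probabilities sum to at most $\beta$ when $C_0$ is large enough. \hfill$\square$

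\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Hiding one secret}
Let $K\ge700$. Choose a probability $\pi$ and an integer $m\ge1$ by
\[
(\pi,m)=\begin{cases}\big(1,\ \lfloor\sqrt{K/(700P\rho)}\rfloor\big)&\text{if }P\le K/700,\\[2pt] \big(\sqrt{K/(700P)},\ \lfloor1/\sqrt\rho\rfloor\big)&\text{otherwise.}\end{cases}
\]
In both cases $m\le\sqrt{K/\rho}$, $P\pi\ge1$ and $P\pi m\ge c\sqrt{PK/\rho}$.

Let $v$ be uniform on a set of at least $e^K$ elements. Independently with probability $\pi$, each agent replaces $m$ zero losses by copies of a loss determined by $v$. Its other records may be random, independently of $v$, of these coins, and across agents. Let $N$ be the total number of copies. We claim that every estimate $\hat v$ made by the server satisfies
\begin{equation}\label{eq:hide}
\E\big[N\,\mathbf 1\{\hat v\ne v\}\big]\ge\tfrac12\E N\ge\tfrac c2\sqrt{PK/\rho}.
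\end{equation}

Fix $v$, and compare the law of the transcript, including the server's coins, with its law when no agent inserts copies. By the chain rule, the Kullback--Leibler (KL) divergence is a sum over messages of conditional divergences, averaged under the first law. The server's messages contribute zero. The terms for agent $p$ add up to the divergence obtained when only agent $p$ stops inserting. That divergence is
\[
\mathrm{KL}\big((1-\pi)\mu_0+\pi\mu_1\,\|\,\mu_0\big),
\]
where $\mu_1$ and $\mu_0$ are the transcript laws with and without the copies of agent $p$.

Lemma~\ref{lem:bs} and joint convexity give $\mathrm{KL}(\mu_1\|\mu_0)\le m^2\rho$ and $\chi^2(\mu_1\|\mu_0)\le e^{2m^2\rho}-1$. In the first case of the definition of $(\pi,m)$, the displayed divergence is at most $m^2\rho$. In the second it is at most $\pi^2\chi^2(\mu_1\|\mu_0)\le7\pi^2$. Either way, the sum over agents is at most $K/100$.

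The comparison law does not depend on $v$, so the mutual information between $v$ and the transcript is at most $K/100$. Fano's inequality gives $\mathbb P(\hat v=v)\le\frac18$. Since $P\pi\ge1$, we have $\E N^2\le2(\E N)^2$. The Cauchy--Schwarz inequality now gives $\E[N\mathbf 1\{\hat v=v\}]\le\frac12\E N$, which proves \eqref{eq:hide}.

\subsection{Part (a)}
A spherical cap $\{x:\ip xv\ge\frac12\}$ has measure at most $e^{-d/8}$. So the unit sphere contains at least $e^{d/8}$ points at pairwise distance at least $1$. Let $v$ be uniform among them, take $K=d/8$, and use the loss $-G\ip vw$. All other losses are zero.

Let $\hat v$ be the point of this set nearest to $\hat w$. If $\hat v\ne v$, then $1-\ip v{\hat w}\ge\frac12\|\hat w-v\|^2\ge\frac18$, so the excess risk is at least $NG/8$. By \eqref{eq:hide}, the claim holds on average over the dataset, and hence for some dataset.

\subsection{Part (b)}
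Let $v_1,\dots,v_d$ be independent and uniform on the positive multiples of $1/\lceil e^K\rceil$ in $[0,1]$. For each $j$, apply the construction independently, in separate record positions, with the loss $L|w_j-v_j|$. Every loss vanishes at $w^*=(v_1,\dots,v_d)$. So we may take $g_i^*=0$, and then $B_i=f_i$.

Let $\hat v_j$ be the grid point nearest to $\hat w_j$. If $\hat v_j\ne v_j$, each copy of the $j$th loss has $B_i(\hat w)\ge Le^{-K}/4$. Apply \eqref{eq:hide} to $v_j$ conditionally on the other coordinates, and sum over $j$. The claim again holds on average, and hence for some dataset. \hfill$\square$

\end{document}
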